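# A Short Proof of Strong Convergence for a Corrected Parallel Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso and Aphane proposed a parallel extragradient method for finitely many pseudomonotone variational inequalities and demicontractive fixed point problems in a real Hilbert space. We give a short, self-contained proof of their strong convergence theorem, under their assumptions on the operators and three conditions that their argument uses tacitly. The iterates must be kept feasible, each operator must have its own line search, and the weights must be convex and must not vanish too fast. Examples show that none of these conditions can be omitted, so the theorem is false as printed. The proof examines only the steps at which the distance to the limit fails to contract, and it needs no auxiliary lemma on real sequences.

**Keywords:** extragradient method; Armijo line search; viscosity approximation; pseudomonotone operator; demicontractive mapping

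**MSC:** 47J25; 47J20; 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $A:C\to H$, we write $VI(C,A)$ for the set of $p\in C$ that satisfy the variational inequality

$$\langle Ap,v-p\rangle\ge 0\quad\forall v\in C. \tag{1}$$

The fixed point set of a mapping $T$ is written $Fix(T)$. Our subject is the following problem.

**Problem 1.** *Given pseudomonotone operators $A_1,\dots,A_N$ and demicontractive mappings $T_1,\dots,T_M$, find a point of*

$$Sol=\bigcap_{i=1}^N VI(C,A_i)\cap\bigcap_{j=1}^M Fix(T_j). \tag{2}$$

For one monotone Lipschitz operator, the classical method for (1) is Korpelevich's iteration [1],

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$

Iusem and Svaiter [2] and Solodov and Svaiter [3] avoided the Lipschitz condition by searching along a segment for a half-space that separates $x_n$ from the solutions. Strong convergence is commonly enforced by Moudafi's viscosity step [4]. In the form due to Marino and Xu [5], it reads

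$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)u_n, \tag{3}$$

where $f$ is a contraction, $B$ is strongly positive, and $u_n$ is the output of the underlying method. Ceng, Ansari and Yao [6] studied a projected version of this step.

Jolaoso and Aphane [7] combined these devices for Problem 1. Their Algorithm 3 averages $N$ separating inequalities, projects onto the resulting half-space, averages the mappings $T_j$, and applies (3). Their Theorem 1 asserts strong convergence to a point of $Sol$. Its proof has three substantial parts, each common in this literature.

First, it uses Xu's lemma [8] and Maingé's division into two cases [9]. This work can be moved into a lemma on real sequences, as in Saejung and Yotkaew [10] and recently Sulaver [11, Lemma 2.2], or into a general viscosity theorem such as that of Aoyama and Kohsaka [12]. Second, it shows that the residuals vanish by a case analysis on the step sizes, ending in a contradiction; compare [13, Lemma 4.2]. Third, it identifies weak cluster points by an argument of Vuong [14], which perturbs the test point by vectors of length $\varepsilon_n/\|Ax_n\|$. The general results of [10–12] leave the second and third parts to be done.

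This paper shortens all three parts and corrects the statement.

- One inequality gives both boundedness and convergence. At each step, either the distance to the limit contracts, or its square is bounded by a single linear functional.
- The last rejected trial of the line search bounds the residual directly.
- Weak cluster points are identified on a fixed segment in $C$, without perturbation vectors or division by $\|Ax_n\|$.
- Theorem 1 of [7] is false as printed. We prove it under the conditions its proof uses tacitly, listed in Remark 1, with no further assumption on the operators. Section 4 shows that none of these conditions can be omitted.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $K\subset H$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive, and $P_Kx$ is the unique point of $K$ with

$$\langle x-P_Kx,\,v-P_Kx\rangle\le0\quad\forall v\in K. \tag{4}$$

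Rearranging (4) gives, for $x\in H$ and $v\in K$,

$$\|P_Kx-v\|^2\le\langle x-v,\,P_Kx-v\rangle, \tag{5}$$

$$\|P_Kx-v\|^2\le\|x-v\|^2-\|x-P_Kx\|^2. \tag{6}$$

For nonnegative numbers $\delta_j$ with sum $1$, expansion of the squares gives

$$\Big\|\sum_j\delta_ja_j\Big\|^2=\sum_j\delta_j\|a_j\|^2-\sum_{j<k}\delta_j\delta_k\|a_j-a_k\|^2. \tag{7}$$

**Definition 1.** *An operator $A:C\to H$ is*

1. *pseudomonotone if, for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;*
2. *weakly sequentially continuous if $x_n\rightharpoonup x$ in $C$ implies $Ax_n\rightharpoonup Ax$.*

A weakly sequentially continuous operator maps bounded sequences to bounded sequences. Indeed, every subsequence has a further subsequence whose image converges weakly.

**Definition 2.** *Let $T:H\to H$ and $\kappa\in[0,1)$. Then $T$ is $\kappa$-demicontractive if $Fix(T)\neq\emptyset$ and*

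$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2\quad\forall x\in H \tag{8}$$

*for every $p\in Fix(T)$. We call $I-T$ demiclosed at zero if $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$ imply $Tp=p$.*

The following facts are classical; the first goes back to Minty.

**Lemma 1.** *If $A$ is continuous and pseudomonotone, then $VI(C,A)$ is closed and convex. If $T$ is demicontractive, then $Fix(T)$ is closed and convex.*

**Proof.** Each $p\in VI(C,A)$ satisfies $\langle Av,v-p\rangle\ge0$ for all $v\in C$. Conversely, if $p\in C$ satisfies these inequalities, replace $v$ by $p+t(v-p)$, divide by $t$ and let $t\downarrow0$ to obtain (1). Similarly, (8) characterizes the fixed points of $T$, as the choice $x=p$ shows. In both descriptions, every inequality is affine in $p$. □

## 3. Algorithm and Convergence Analysis

**Assumption 1.**

- (A1) *Each $A_i:C\to H$ is pseudomonotone, weakly sequentially continuous, and uniformly continuous on bounded subsets of $C$.*
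- (A2) *Each $T_j:H\to H$ is $\kappa_j$-demicontractive, and $I-T_j$ is demiclosed at zero. Put $\kappa=\max_j\kappa_j$.*
- (A3) *$f:H\to H$ is Lipschitz continuous with constant $\alpha\in(0,1)$.*
- (A4) *$B=\sum_kc_kB_k$ is a finite convex combination of bounded linear operators with $\langle B_kx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$, and $0<\gamma<\bar\gamma/\alpha$.*
- (A5) *$Sol\ne\emptyset$.*

These conditions follow from Assumption 1 of [7], which imposes pseudomonotonicity and uniform continuity on all of $H$ and requires $\gamma<\bar\gamma/(2\alpha)$.

---

**Algorithm 1** (the method of [7], with feasible iterates)

**Initialization:** Take $x_1\in C$, $\sigma,\rho\in(0,1)$ and $\{\alpha_n\}\subset(0,1)$. Take positive weights with $\sum_{i=1}^N\beta_{n,i}=\sum_{j=0}^M\delta_{n,j}=1$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** For each $i$, put $r_n^i=x_n-P_C(x_n-A_ix_n)$.

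**Step 2.** For each $i$, let $t_n^i$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\langle A_i(x_n-tr_n^i),\,r_n^i\rangle\ge\frac\sigma2\|r_n^i\|^2. \tag{9}$$

Put $z_n^i=x_n-t_n^ir_n^i$ and $w_n=P_{D_n}x_n$, where

$$D_n=\{x\in H:h_n(x)\le0\},\qquad h_n(x)=\sum_{i=1}^N\beta_{n,i}\langle A_iz_n^i,\,x-z_n^i\rangle.$$

**Step 3.** Put $u_n=\delta_{n,0}w_n+\sum_{j=1}^M\delta_{n,j}T_jw_n$ and

$$v_n=\alpha_n\gamma f(x_n)+(I-\alpha_nB)u_n,\qquad x_{n+1}=P_Cv_n. \tag{10}$$

---

**Assumption 2.**

- (B1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*
- (B2) *$\liminf_n(\delta_{n,0}-\kappa)>0$.*
- (B3) *$\sqrt{\alpha_n}/\beta_{n,i}\to0$ and $\alpha_n/\delta_{n,j}\to0$ for $1\le i\le N$ and $1\le j\le M$.*

**Remark 1.** Conditions (B1) and (B2) are those of [7], and as there we consider infinite runs. Apart from misprints, the formulation above makes three corrections.

(i) *Feasibility.* The update in [7] is $x_{n+1}=v_n$, but the proof there treats $x_n$ and $z_n^i$ as points of $C$, for example in its inequality (15). The projection in (10) guarantees this. It changes nothing when the original iterates remain in $C$.

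(ii) *Weights.* Formula (17) of [7] uses $\sum_j\delta_{n,j}=1$. Its formulas (24) and (31) use positive lower bounds on $\delta_{n,j}$ and $\beta_{n,i}$. Condition (B3) is weaker than such bounds.

(iii) *Line searches.* The Armijo exponent in [7] carries no index $i$. However, the argument after its formula (28) needs the preceding trial to have been rejected for each $i$. We therefore search separately for each operator.

Assumptions 1 and 2 are in force for the rest of this section. We start with the standard separation and descent estimates; compare [3,7].

**Lemma 2.** *Algorithm 1 is well defined, and $x_n,z_n^i\in C$. If $t\in(0,1]$ violates (9), then*

$$0<\|r_n^i\|\le2\|A_ix_n-A_i(x_n-tr_n^i)\|. \tag{11}$$

*Moreover, every $q\in Sol$ satisfies*

$$\|u_n-q\|^2\le\|x_n-q\|^2-E_n, \tag{12}$$

*where $E_n=\|x_n-w_n\|^2+(\delta_{n,0}-\kappa)\sum_{j=1}^M\delta_{n,j}\|w_n-T_jw_n\|^2$.*

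**Proof.** Suppose $x_n\in C$. All trial points lie in $C$ by convexity, and (5) gives $\|r_n^i\|^2\le\langle A_ix_n,r_n^i\rangle$. Hence, if $t$ violates (9),

$$\tfrac12\|r_n^i\|^2<\langle A_ix_n-A_i(x_n-tr_n^i),\,r_n^i\rangle,$$

which implies (11). The right side of (11) tends to $0$ with $t$, so each search terminates.

Since $z_n^i\in C$, pseudomonotonicity gives $h_n(q)\le0$. Thus $q\in D_n$, and $w_n$ and $x_{n+1}\in C$ are defined. By (7) and (8),

$$\begin{aligned}\|u_n-q\|^2&\le\delta_{n,0}\|w_n-q\|^2+\sum_{j=1}^M\delta_{n,j}\big(\|T_jw_n-q\|^2-\delta_{n,0}\|w_n-T_jw_n\|^2\big)\\&\le\|w_n-q\|^2-(\delta_{n,0}-\kappa)\sum_{j=1}^M\delta_{n,j}\|w_n-T_jw_n\|^2.\end{aligned}$$

Now (6) with $K=D_n$ gives (12). □

We next specify the limit. Put $\nu=(\bar\gamma-\gamma\alpha)/3>0$. Since $\|(I-aB)x\|^2\le(1-2a\bar\gamma+a^2\|B\|^2)\|x\|^2$ for $a>0$, all sufficiently small $a>0$ satisfy

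$$\|I-aB\|+a\gamma\alpha\le1-2\nu a. \tag{13}$$

For such $a$, the mapping $P_{Sol}(I-aB+a\gamma f)$, which is defined by Lemma 1, is a contraction. By (4), its fixed point is the unique $q\in Sol$ with

$$\langle g,p-q\rangle\le0\quad\forall p\in Sol,\qquad\text{where } g=\gamma f(q)-Bq. \tag{14}$$

Write $d_n=\|x_n-q\|$. After discarding finitely many indices, we may assume that (13) holds with $a=\alpha_n$ and that $\delta_{n,0}>\kappa$. Then $1-2\nu\alpha_n\ge0$, $E_n\ge0$ and $\|u_n-q\|\le d_n$.

The next estimate is of a familiar type for projected viscosity steps; compare [6].

**Lemma 3.** *We have*

$$d_{n+1}^2\le(1-2\nu\alpha_n)\,d_nd_{n+1}+\alpha_n\langle g,x_{n+1}-q\rangle. \tag{15}$$

*Consequently, $\{x_n\}$ is bounded, $\|v_n-u_n\|=O(\alpha_n)$, and $L=\sup_{n,i}\|A_iz_n^i\|$ is finite.*

**Proof.** By (13), the vector

$$v_n-q-\alpha_ng=(I-\alpha_nB)(u_n-q)+\alpha_n\gamma\big(f(x_n)-f(q)\big)$$

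has norm at most $(1-2\nu\alpha_n)d_n$. By (5), $d_{n+1}^2\le\langle v_n-q,x_{n+1}-q\rangle$. These two facts give (15), and therefore

$$d_{n+1}\le(1-2\nu\alpha_n)d_n+\alpha_n\|g\|\le\max\{d_n,\|g\|/(2\nu)\}.$$

So $\{x_n\}$ and $\{u_n\}$ are bounded, and $v_n-u_n=\alpha_n(\gamma f(x_n)-Bu_n)$ has norm $O(\alpha_n)$. Finally, $A_i$ preserves bounded sequences and $\|x_n-z_n^i\|\le\|r_n^i\|\le\|A_ix_n\|$, so $L<\infty$. □

**Lemma 4.** *Let $A:C\to H$ be pseudomonotone and weakly sequentially continuous. Suppose that $y_n\in C$, $y_n\rightharpoonup p$, and $r_n=y_n-P_C(y_n-Ay_n)\to0$. Then $p\in VI(C,A)$.*

**Proof.** The set $C$ is weakly closed, so $p\in C$. Fix $v\in C$. By (4), $\langle Ay_n-r_n,\,v-y_n+r_n\rangle\ge0$. As $\{y_n\}$ and $\{Ay_n\}$ are bounded, $\liminf_n\langle Ay_n,v-y_n\rangle\ge0$.

Suppose that $\langle Ap,v-p\rangle<0$. Fix $t\in(0,1)$ and put $p_t=p+t(v-p)\in C$. Since $Ay_n\rightharpoonup Ap$, the number

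$$\langle Ay_n,p_t-y_n\rangle=\langle Ay_n,v-y_n\rangle-(1-t)\langle Ay_n,v-p\rangle$$

is positive for large $n$. Pseudomonotonicity gives $\langle Ap_t,p_t-y_n\rangle\ge0$ for these $n$, and hence $\langle Ap_t,v-p\rangle\ge0$ in the limit. Letting $t\downarrow0$ contradicts the supposition. □

**Theorem 1.** *Under Assumptions 1 and 2, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the point $q\in Sol$ determined by (14). In particular, this holds for the unprojected update $x_{n+1}=v_n$ of [7] whenever its iterates remain in $C$.*

**Proof.** Consider the set

$$J=\{n:\ d_{n+1}\ge(1-\nu\alpha_n)d_n\}.$$

If $J$ is finite, then $d_n\to0$ because $\sum_n\alpha_n=\infty$. So let $J$ be infinite. The distance decreases at every step outside $J$. Hence, for large $n$, we have $d_{n+1}\le d_{m+1}$, where $m$ is the largest element of $J$ not exceeding $n$. It therefore suffices to prove that $d_{n+1}\to0$ along $J$. *From now on, all estimates and limits are taken for $n\in J$.*

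We have $(1-2\nu\alpha_n)d_n\le(1-\nu\alpha_n)^2d_n\le(1-\nu\alpha_n)d_{n+1}$. Inserting this in (15) and cancelling gives

$$\nu\,d_{n+1}^2\le\langle g,x_{n+1}-q\rangle. \tag{16}$$

We show that the right side has upper limit at most $0$.

By Lemma 3 and the definition of $J$,

$$d_n-O(\alpha_n)\le d_{n+1}\le\|v_n-q\|\le\|u_n-q\|+O(\alpha_n).$$

Thus (12) gives $E_n\le2d_n(d_n-\|u_n-q\|)=O(\alpha_n)$. By (B2) and (B3),

$$\|x_n-w_n\|/\beta_{n,i}\to0\quad\text{and}\quad w_n-T_jw_n\to0\qquad\text{for all }i,j. \tag{17}$$

In particular, $w_n-x_n$, $u_n-w_n$ and $v_n-u_n$ tend to $0$. Since $x_n\in C$, we obtain $\|x_{n+1}-x_n\|\le\|v_n-x_n\|\to0$.

By (9) and $t_n^i\le1$, we have $\langle A_iz_n^i,x_n-z_n^i\rangle\ge\frac\sigma2\|t_n^ir_n^i\|^2$ for every $i$. Since $h_n(w_n)\le0$,

$$\frac\sigma2\,\beta_{n,i}\|t_n^ir_n^i\|^2\le h_n(x_n)-h_n(w_n)\le L\|x_n-w_n\|.$$

So $t_n^ir_n^i\to0$ by (17). Unless $t_n^i=1$, the trial $t_n^i/\rho$ was rejected, and (11) gives

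$$\|r_n^i\|\le2\|A_ix_n-A_i(x_n-\rho^{-1}t_n^ir_n^i)\|.$$

Uniform continuity on bounded sets now yields $r_n^i\to0$.

Let $p$ be a weak sequential cluster point of $\{x_{n+1}\}_{n\in J}$. Along the corresponding subsequence, $x_n\rightharpoonup p$ and $w_n\rightharpoonup p$. Lemma 4 places $p$ in every $VI(C,A_i)$, and (17) with demiclosedness places it in every $Fix(T_j)$. Hence $\langle g,p-q\rangle\le0$ by (14). As $\{x_n\}$ is bounded, $\limsup\langle g,x_{n+1}-q\rangle\le0$, and (16) gives $d_{n+1}\to0$ along $J$. □

**Remark 2.**

(i) The auxiliary points $u_n$, $w_n$, $z_n^i$ and $P_C(x_n-A_ix_n)$ also converge to $q$. This follows from (12) and from $r_n^i\to q-P_C(q-A_iq)=0$.

(ii) Comparing $n$ with the last exceptional index is Maingé's idea [9], and restricting attention to subsequences with little descent is the idea of [10]. Here the threshold $1-\nu\alpha_n$ makes the case of finite $J$ immediate, and on $J$ the recursion collapses to (16). No perturbed recursion remains to be solved.

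(iii) Ratio conditions like (B3), derived from an $O(\alpha_n)$ bound on the descent term, appear in Sulaver's analysis of a resolvent iteration [11].

## 4. Examples

The following examples justify the three corrections in Remark 1. Each satisfies Assumptions 1 and 2 of [7] and omits just one correction. In each, all line searches terminate and $Sol=\{0\}$, but $\|x_n\|\ge1$ for $n\ge2$.

We take $B=I$, $\gamma=\bar\gamma=1$, $\sigma=\rho=\frac12$ and $\alpha_n=2/(n+2)$. The mapping $f$ is constant, so we may take $\alpha=\frac14$. Unless stated otherwise, $M=1$, $T_1=I$, and the weights are equal. A single operator can be listed twice if weights strictly below $1$ are required.

**Example 1** (no projection in (10)). Let $H=\mathbb R$, $C=(-\infty,0]$, $N=1$, $A_1x=(2x-1)/4$, $f\equiv4$ and $x_1=-\frac12$. Use the update $x_{n+1}=v_n$. The first search accepts $t=1$, giving $w_1=0$ and $x_2=\frac83$.

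If $x_n>1$, then $r_n^1=x_n$, and (9) reads $(1-t)x_n\ge(x_n+1)/2$. This holds for small $t$, and it gives $w_n=z_n^1>1$. Hence $x_{n+1}=4\alpha_n+(1-\alpha_n)w_n>1$. Thus Theorem 1 of [7] fails as printed, even for one strongly monotone affine operator and constant weights.

**Example 2** (unrestricted weights). Let $C=H=\mathbb R$, $f\equiv4$ and $x_1=4$.

(a) Take $N=1$, $A_1=0$, $T_1=I/2$ and $\delta_{n,0}=\delta_{n,1}=\frac34$, so that the weights do not sum to $1$. Then $u_n=\frac98x_n$, and $x_n\ge4$ for all $n$.

(b) Take $N=1$, $A_1=0$, $T_1=0$, $\delta_{n,1}=\alpha_n$ and $\delta_{n,0}=1-\alpha_n$; compare [11, Proposition 5.5]. Then $x_{n+1}=4\alpha_n+(1-\alpha_n)^2x_n$, so $x_n\ge1$ by induction.

(c) Take $N=2$, $A_1x=\frac12\max\{x-1,0\}$, $A_2x=x/2$, $\beta_{n,2}=(n+1)^{-2}$ and $\beta_{n,1}=1-\beta_{n,2}$. Suppose $x_n\ge1+1/(n+1)$. Both searches accept $t=1$, and

$$8h_n(1)=\beta_{n,2}-(x_n-1)^2\le0.$$

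Thus $1\in D_n$ and $w_n\ge1$. It follows that $x_{n+1}\ge1+3\alpha_n$, which continues the induction.

**Example 3** (one common line search). Let $C=H=\mathbb R^2$, $N=2$, $A_1(a,b)=(a^{1/3},0)$, $A_2(a,b)=(0,b)$, $f\equiv(0,4)$ and $x_1=(\frac1{27},1)$. Use for both operators the first trial $t$ that passes both tests (9). We claim that $x_n=(a_n,b_n)$ satisfies

$$a_n>0,\qquad 4a_n^{2/3}\le\alpha_n,\qquad b_n\ge1.$$

This holds for $n=1$. Assume it for $x_n=(a,b)$, and put $\zeta=a-ta^{1/3}$. The first test gives $\zeta^{1/3}\ge a^{1/3}/4>0$, so $t<a^{2/3}<\frac13$. Hence $\zeta/a\le1-3t\le(1-t)^3$. Projection onto $D_n$ gives $w_n=(a-\lambda\zeta^{1/3},\ b-\lambda(1-t)b)$, where

$$0<\lambda=t\,\frac{(\zeta a)^{1/3}+(1-t)b^2}{\zeta^{2/3}+(1-t)^2b^2}\le t\Big(\frac a\zeta\Big)^{1/3}\le4t\le\alpha_n.$$

The first coordinate of $w_n$ therefore lies in $[\zeta,a]$, and the second is at least $(1-\alpha_n)b$. Consequently,

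$$0<a_{n+1}\le(1-\alpha_n)a_n,\qquad b_{n+1}\ge4\alpha_n+(1-\alpha_n)^2\ge1.$$

Since $(1-\alpha_n)^{2/3}\le1-\frac23\alpha_n\le\alpha_{n+1}/\alpha_n$, the claim holds for $n+1$.

## 5. Conclusions

The method of Jolaoso and Aphane converges strongly under their assumptions, provided that the iterates are kept in $C$, the line searches are separate, and the weights are convex and satisfy (B3). None of these provisions can be omitted. Beyond elementary Hilbert space geometry, the proof uses only the contraction principle and basic facts about weak convergence.
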